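# Polynomial δISS systems with arbitrarily slow Wiener approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bainier, Chaillet, Sepulchre and Franci proved that a globally incrementally input-to-state stable (δISS) system with equibounded inputs has fading memory (FM) semi-globally. They deduced that Wiener models approximate it uniformly on equibounded Lipschitz inputs. We show that these hypotheses guarantee no rate, even for polynomial systems of fixed size started at rest. First, for an explicit planar cubic δISS system, the best worst-case error of a Wiener model with $k$ states has exact order $(\log k)^{-1/2}$. Second, for any prescribed sequence tending to zero, there is a δISS system of degree 9, with 12 states, 7 inputs and real coefficients, whose error is eventually at least that sequence. Its FM gain can also be forced to vanish arbitrarily slowly, although every constant input yields a globally exponentially stable equilibrium. Both lower bounds extend to Volterra models of degree $k$, models of incremental gain $k$, and models of memory length $k$. Finally, for analytic systems, an analytic incremental Lyapunov function restores a power rate.

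**Index Terms.** Fading Memory, Incremental Input-to-State Stability, Wiener Models, Lower Bounds

## I. Introduction

### A. The cost of representing a stable system

A Wiener model is a stable linear filter followed by a static readout:

$$\dot z=Az+Bu,\qquad \hat y=h(z,u), \tag{1}$$

with $A$ Hurwitz and $h$ smooth. Boyd and Chua showed that such models approximate FM operators on equibounded inputs with a common Lipschitz constant [2]. Bainier, Chaillet, Sepulchre and Franci brought this result to state-space models. They derived an FM inequality from δISS [1, Theorem 4], and from it a Wiener approximation theorem for δISS systems [1, Theorem 5].

Their theorem leaves the dimension of $z$ unspecified. For polynomial systems, one might expect it to grow like a power of the inverse error, since Łojasiewicz's inequality often turns qualitative properties of polynomials into power laws. We show that this expectation fails in dimension two. In dimension twelve, no other growth law can replace it.

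### B. Context of the study

Known approximation rates start from quantitative assumptions on the target. This is the case for reservoir systems [4], temporal convolutional networks [5], and the entropy estimates of Pan, Hutter and Bölcskei for Lipschitz FM classes [6]. The closest lower bounds concern the *curse of memory*. Li, Han, E and Li studied linear targets with slowly decaying kernels [7], and Wang, Li and Li proved an inverse approximation theorem for nonlinear recurrent networks [8]. Song recently found that $\Theta(\log^2(1/\varepsilon))$ linear states are needed to reach forecast error $\varepsilon$ for an algebraically decaying kernel [9]. In these works the long memory belongs to a prescribed operator. They do not ask what memory a finite-dimensional polynomial δISS system can generate.

For autonomous systems, stability is known to escape algebraic certificates. Globally asymptotically stable polynomial vector fields may have no polynomial [10] or analytic [11], [12], [13] Lyapunov function, or even none definable in an exponentially bounded o-minimal structure [14, Theorem 11.1]. Such examples do not bound the size of (1). A slow autonomous transient is not excited from rest, and coupling it to an input may destroy δISS, which constrains all pairs of trajectories [3]. To our knowledge, no superpolynomial lower bound on the size of (1) was known for a fixed polynomial δISS system.

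Several of our tools are classical. Hiding a perturbation in the kernel of finitely many functionals is standard in information-based complexity [15]. Selecting a parameter through successive rational approximations is the Liouville device familiar from Anosov and Katok [16]. Interlacing two such parameters to cover every scale is an idea of Yoccoz [17].

### C. Contributions

Section II fixes the setting: the system starts at rest, its inputs are bounded and Lipschitz, and errors are uniform over all times. Section III defines the model classes and gives criteria for lower bounds, upper bounds and δISS.

Section IV proves that a planar cubic δISS system requires $\exp(\Theta(\varepsilon^{-2}))$ Wiener states for accuracy $\varepsilon$ (Theorem 1).

Section V contains the main result (Theorem 2). Within one two-parameter polynomial family, the δISS members have no common approximation rate and no common FM gain, even if constants may depend on the member. Yet under constant inputs, the whole family is uniformly exponentially stable.

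Section VI proves a power rate for analytic systems with an analytic incremental Lyapunov function (Theorem 3). Section VII concludes.

## II. Notations

We consider systems

$$\dot x=f(x,u),\qquad y=g(x), \tag{2}$$

with $f,g$ smooth, $y$ scalar and $f(0,0)=0$. The norm $\|\cdot\|$ is Euclidean, and $U_M=[-M,M]^{n_u}$. For two solutions labelled $a$ and $b$, we write $\Delta x=x_a-x_b$, and likewise for other quantities. Positive constants $c,C$ may change from line to line. Differential inequalities hold almost everywhere.

We call (2) *globally δISS* if, for every $M\ge1$, there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that

$$\|\Delta x(t)\|\le\beta(\|\Delta x(0)\|,t)+\gamma\big(\operatorname{ess\,sup}_{[0,t]}\|\Delta u\|\big) \tag{3}$$

for all $t\ge0$, all initial states, and all measurable $U_M$-valued inputs. This implies the stability hypothesis of [1, Theorems 4 and 5].

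Let $\mathcal U$ be the set of inputs $u:\mathbb R\to U_1$ that vanish on $(-\infty,0]$ and have 1-Lipschitz components. An input in $\mathcal U$ is always applied *from rest*, meaning that $x$ and $z$ vanish for $t\le0$. The FM inequality of [1] then reads

$$|\Delta y(t)|\le\gamma\big(\sup\nolimits_{s\in[0,t]}m(t-s)\|\Delta u(s)\|\big), \tag{4}$$

where $\gamma\in\mathcal K_\infty$ and the memory kernel $m:[0,\infty)\to[0,1]$ decreases to zero. We call $\gamma$ an *FM gain* if (4) holds on $\mathcal U$ for some kernel.

Two elementary facts are used throughout. First, for even $N\ge2$ and vectors $p,q$,

$$\big\langle\|p\|^Np-\|q\|^Nq,\,p-q\big\rangle\ge\tfrac12(\|p\|^N+\|q\|^N)\|p-q\|^2\ge2^{-N}\|p-q\|^{N+2}. \tag{5}$$

Second, let $W,\varphi\ge0$ and $N>1$. If $\dot W\le-cW^N+\varphi$ on $[s,t]$, then

$$W(t)\le\big(c(N-1)(t-s)\big)^{-1/(N-1)}+\min\Big(\int_s^t\varphi,\ (\sup\varphi/c)^{1/N}\Big). \tag{6}$$

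Indeed, either choice in the minimum gives a supersolution that is infinite at time $s$.

## III. Approximation error of state-space models

### A. Motivating example: a planar cubic system

Consider the system with state $(\eta,y)$, input $u=(w,v)$ and output $y$:

$$\dot\eta=-\eta^3+w^2,\qquad 2\dot y=\lambda y-y^3+v^2,\qquad \lambda=2w-\eta-\eta^2. \tag{7}$$

The identity $\dot\eta=\lambda\eta+(w-\eta)^2$ gives $\lambda\le\dot\eta/\eta$ when $\eta>0$. Thus amplifying $y$ requires increasing $\eta$, which is bounded.

An input with $w=\eta$ achieves equality. It can raise $\eta$ from a tiny level $\sigma$ to $1/2$, and the linear part of the second equation then multiplies $y$ by about $\sigma^{-1/2}$. The cubic damping is just strong enough to preserve δISS. Starting from $y=\sqrt\sigma$, the output ends at about $(\log(1/\sigma))^{-1/2}$. A model must therefore detect extremely small and extremely old pulses of $v$.

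### B. Definitions

A *model* is a family of maps $\hat y_t:\mathcal U\to\mathbb R$, $t\ge0$. Its *error* is $\sup_{u\in\mathcal U,\,t\ge0}|y(t)-\hat y_t(u)|$.

**Definition 1 (Complexity).** A model has *complexity at most $k$* if it is of one of the following types.

- (W) Each $\hat y_t(u)$ is a function of $u(t)$ and of $k$ linear functionals of $u$.
- (V) Each $\hat y_t$ is a polynomial of degree at most $k$ on every line segment in $\mathcal U$.
- (L) Each $\hat y_t$ is $k$-Lipschitz for the supremum norm.
- (H) Each $\hat y_t(u)$ depends only on the restriction of $u$ to $[t-k,t]$.

Let $E_k$ be the infimal error of these models. Let $e_k$ be the infimal error of Wiener models (1) with at most $k$ states.

Wiener models are of type (W), so $E_k\le e_k$. Type (V) includes Volterra series of degree $k$. Type (L) includes recurrent networks of any size with incremental gain at most $k$.

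A *pulse* on an interval $I$ is a 1-Lipschitz function $\mathbb R\to\mathbb R$ vanishing outside $I$.

**Definition 2 (Sensitivity).** System (2) is *$(\varepsilon,\rho)$-sensitive* if there are an input $u\in\mathcal U$ with last component zero, an interval $I=[s,s+1]\subset[0,\infty)$, and a time $t^*\ge s+1+1/\rho$ such that:

- $y(t^*)=0$ under $u$;
- $y(t^*)\ge\varepsilon$ whenever the last component of $u$ is replaced by a pulse $v$ on $I$ with $\int v^2\ge\rho$.

This property persists when $\varepsilon$ decreases or $\rho$ increases.

### C. Elementary results

**Proposition 1 (Sensitivity ⇒ lower bounds).** Suppose that $|y|\le4$ on $\mathcal U$ and that (2) is $(\varepsilon,\rho)$-sensitive, with $\varepsilon\le1$. Let $k\ge1$.

1. If $12(k+1)^3\rho\le1$, then $e_k\ge\varepsilon/2$.
2. If $\rho\le10^{-4}\varepsilon^2k^{-4}$, then $E_k\ge\varepsilon/3$.
3. If $\rho\le1/12$, every FM gain satisfies $\gamma(\sqrt{3\rho})\ge\varepsilon$.

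*Proof.* Consider a model of type (W). Split $I$ into $k+1$ equal intervals and place on each a tent function with slopes $\pm1$. Some nontrivial linear combination $v$ of these tents is annihilated by the $k$ functionals used at time $t^*$. Normalize its largest coefficient to have modulus one. Then $v$ is a pulse with $\int v^2\ge1/(12(k+1)^3)$. It changes the true output by at least $\varepsilon$ and leaves the model output unchanged. This proves item 1, for all models of type (W).

Now let $v_0$ be the single tent on $I$, of height $1/2$, so that $\int v_0^2=1/12$. With $\alpha=\sqrt{12\rho}\le1$, the pulse $\alpha v_0$ has height $\sqrt{3\rho}$ and changes the output by at least $\varepsilon$. Since $m\le1$, item 3 follows.

The hypothesis of item 2 implies that of item 1, which settles type (W). It also gives $k\le1/\rho$ and $\alpha\le\varepsilon/(28k^2)$. Suppose that a model of another type has error below $\varepsilon/3$. The pulse $\alpha v_0$ must then change its output by more than $\varepsilon/3$.

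For type (H), the change is zero. For type (L), it is at most $k\alpha/2<\varepsilon/3$. For type (V), the response to $\theta v_0$ is a polynomial in $\theta$ bounded by 5 on $[-1,1]$. Markov's inequality bounds its derivative by $5k^2$, so the change is at most $5k^2\alpha<\varepsilon/3$. Each case is a contradiction. ∎

Let $\Omega(T,r)$ be the supremum of $|\Delta y(t)|$ over all $t\ge0$ and all pairs of inputs in $\mathcal U$ with $\int_{t-T}^t\|\Delta u\|\le r$.

**Proposition 2 (Upper bound).** There is a constant $C$, depending only on $n_u$, such that $e_{kn_u}\le\Omega(k^{1/4},Ck^{-1/8})$ for all $k\ge1$.

*Proof.* Set $T=k^{1/4}$ and use the filters $\dot z_j=-(j/T)z_j+u$, for $1\le j\le k$. Fix two inputs, a time $t$ and one input component $i$. With $\varphi(\sigma)=\Delta u_i(t+T\log\sigma)$,

$$\Delta z_{j,i}(t)=T\int_0^1\sigma^{j-1}\varphi(\sigma)\,d\sigma .$$

The function $\sigma\varphi(\sigma)$ is $4T$-Lipschitz on $[0,1]$. By Jackson's theorem, it is uniformly within $CT/k$ of a polynomial $q$ of degree less than $k$. Since $q$ is bounded on $[0,1]$, its coefficients are bounded in terms of $k$ only. Using $|\varphi|\le2$, we get

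$$\int_0^1\sigma\varphi^2=\int_0^1\varphi(\sigma\varphi-q)+\int_0^1\varphi q\le CT/k+C_k\|\Delta z(t)\|.$$

The left side is at least $e^{-2}T^{-1}\int_{t-T}^t|\Delta u_i|^2$. By Cauchy–Schwarz, there is therefore $\theta>0$ such that

$$\|\Delta z(t)\|\le\theta\quad\Longrightarrow\quad\int_{t-T}^t\|\Delta u\|\le CT^{3/2}k^{-1/2}=Ck^{-1/8}.$$

Hence filter states within distance $\theta$ correspond to outputs within $\Omega(T,Ck^{-1/8})$. This remains true for states reached at different times, because one input can be delayed.

The reachable filter states form a bounded set. Cover its closure by finitely many open $\theta$-balls centered at reachable states, and let $y^\ell$ be an output associated with the $\ell$th center. For a smooth partition of unity $(\chi_\ell)$ subordinate to this cover, the readout $h=\sum_\ell y^\ell\chi_\ell$ has the required error. ∎

Fix $M\ge1$. Let $D(t)\in[0,\infty]$ be the supremum of $\|\Delta x(t)\|$ over all pairs of initial states and all common $U_M$-valued inputs. This function is nonincreasing.

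**Proposition 3 (A δISS criterion).** Suppose that solutions with $U_M$-valued inputs are forward complete and satisfy

- (a) $\|\Delta x(t)\|\le Ce^{Ct}\big(\|\Delta x(0)\|+\operatorname{ess\,sup}_{[0,t]}\|\Delta u\|\big)$.

If $D(t)\to0$, then (3) holds for this $M$. Moreover, $D(t)\to0$ if $x=(p,y)$, the dynamics of $p$ do not depend on $y$, and the following hold for common inputs:

- (b) $\|\Delta p(t)\|\to0$, uniformly over inputs and all initial states;
- (c) for some nonempty forward invariant set $\mathcal P$ of the $p$-dynamics, $|\Delta y(t)|\to0$, uniformly over inputs and initial states with $p_a(0)=p_b(0)\in\mathcal P$.

*Proof.* Suppose $D(t)\to0$, and set

$$\gamma(r)=r+\inf_{T\ge0}\big(D(T)+Ce^{CT}r\big).$$

The infimum is finite, concave and nondecreasing, and tends to zero with $r$. Hence $\gamma\in\mathcal K_\infty$.

Take two solutions with the same initial state and inputs at distance $r$. For $t\le T$, (a) gives $\|\Delta x(t)\|\le Ce^{CT}r$. For $t>T$, compare both with the solution that starts from $x_b(t-T)$ and uses $u_a$. This gives $\|\Delta x(t)\|\le D(T)+Ce^{CT}r$. Thus $\|\Delta x(t)\|\le\gamma(r)$.

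For a common input and initial distance $r$, the same two cases give

$$\|\Delta x(t)\|\le\min(\gamma(r),D(t))\le\big(\gamma(r)+\sqrt{\gamma(r)}\big)\sqrt{\tilde D(t)},$$

where $\tilde D$ is a positive continuous majorant of $\min(D,1)$ decreasing to zero. The right side is of class $\mathcal{KL}$, and the triangle inequality yields (3).

Finally, let $\varphi(t)$ and $\psi(t)$ be the uniform bounds in (b) and (c). Given two solutions with a common input, let $p_c$ start in $\mathcal P$ with that input. At time $t$, replace both $p_a(t)$ and $p_b(t)$ by $p_c(t)$. By (a),

$$D(t+T)\le2Ce^{CT}\varphi(t)+\psi(T).$$

Let $t\to\infty$, and then $T\to\infty$. ∎

## IV. A planar δISS system with exponential cost

**Theorem 1 (Planar cubic δISS ⇏ power rate).** System (7) is globally δISS. There are $c,C>0$ such that, for all $k\ge2$,

$$\frac c{\sqrt{\log k}}\le E_k\le e_k\le\frac C{\sqrt{\log k}}.$$

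Explicitly, $e_k\ge(92+48\log(k+1))^{-1/2}$. Every FM gain satisfies $\gamma(r)\ge(13+4\log(3/r^2))^{-1/2}$ for $0<r\le1/2$.

*Remark 1.* On $\mathcal U$, the system satisfies $0\le\eta\le1$ and $0\le y\le2$, and $y$ takes values arbitrarily close to 1. A Wiener model with error at most $10^{-2}$ needs more than $10^{89}$ states.

*Proof.* **Step 1: δISS.** Fix $M\ge1$. Since $\lambda\le2M+1/4$, solutions are forward complete, and (6) gives $|y(t)|\le C(1+t^{-1/2})$ for every initial state. The quadratic form of the state Jacobian at a vector $(\alpha_1,\alpha_2)$ is

$$-3\eta^2\alpha_1^2-\tfrac12(1+2\eta)y\alpha_1\alpha_2+\tfrac12(\lambda-3y^2)\alpha_2^2\le\Big(\frac{(1+2\eta)^2}{24}-3\eta^2\Big)\alpha_1^2+\frac\lambda2\alpha_2^2 .$$

This is at most $C(\alpha_1^2+\alpha_2^2)$. Consequently,

$$\tfrac d{dt}\|\Delta x\|\le C\|\Delta x\|+C(1+t^{-1/2})\|\Delta u\|,$$

which gives condition (a) of Proposition 3. Condition (b), with $p=\eta$, follows from (6) and

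$$\tfrac d{dt}|\Delta\eta|\le-\tfrac14|\Delta\eta|^3+2M\|\Delta u\|. \tag{8}$$

The set $\mathcal P=[0,R]$, with $R=2M$, is forward invariant. On it, for every $\sigma>0$,

$$\frac d{dt}\log(\eta+\sigma)=\frac{w^2-\eta^3}{\eta+\sigma}\ge2w-(\eta+\sigma)-\eta^2=\lambda-\sigma .$$

Integrating over $[s,t]$ with $\sigma=1/(t-s)$ gives

$$\exp\int_s^t\lambda\le e\,\big(1+R(t-s)\big). \tag{9}$$

Take two distinct solutions sharing their input and their component $\eta\in\mathcal P$. By (5), $\frac d{dt}|\Delta y|^{-2}\ge-\lambda|\Delta y|^{-2}+\frac14$. Hence (9) yields

$$|\Delta y(t)|^{-2}\ge\frac14\int_s^t\exp\Big(-\int_\tau^t\lambda\Big)d\tau\ge\frac{\log(1+R(t-s))}{4eR}. \tag{10}$$

This is condition (c), so (7) is globally δISS.

**Step 2: lower bounds.** Let $0<\rho\le1/12$ and $\sigma=e^{-4}\rho^2/4$. For $\alpha\in[0,1]$, start from rest and define

$$w(t)=\alpha\min(t,2-t)\ \text{ on }[0,2],\qquad w(t)=\min(t-2,\eta(t))\ \text{ for }t\ge2 .$$

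This signal does not depend on $v$. Since $0\le\eta\le1$ and $|\dot\eta|\le1$, it is bounded by 1 and 1-Lipschitz.

The value $\eta(4)$ is continuous in $\alpha$ and vanishes at $\alpha=0$. At $\alpha=1$ it is at least $\frac23e^{-4}$, because $\dot\eta\ge-\eta+w^2$. Choose $\alpha$ so that $\eta(4)=\sigma$.

For $t\ge3$ we have $w=\eta$, so $\dot\eta=\lambda\eta$ with $\lambda=\eta(1-\eta)\ge0$. Let $t^*$ be the time at which $\eta=1/2$. Since $\dot\eta\le\eta^2$, we have $t^*-4\ge1/\sigma-2\ge1/\rho$.

If $v=0$, then $y\equiv0$. Let $v$ be a pulse on $[3,4]$ with $\int v^2\ge\rho$. From $2\dot y\ge-4y+v^2$ we get $y(4)\ge e^{-2}\rho/2=\sqrt\sigma$. For $t\ge4$, differentiation gives $\frac d{dt}(\eta/y^2)=\eta$. Therefore

$$\frac1{2y(t^*)^2}\le1+\int_\sigma^{1/2}\frac{d\eta}{\eta(1-\eta)}\le1+\log\frac1\sigma .$$

The system is thus $(\varepsilon,\rho)$-sensitive with $\varepsilon=(13+4\log(1/\rho))^{-1/2}$.

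Apply Proposition 1. The choice $\rho=1/(12(k+1)^3)$ gives the explicit bound on $e_k$, and $\rho=r^2/3$ gives the bound on $\gamma$. The choice $\rho=k^{-5}$ gives $E_k\ge c/\sqrt{\log k}$ for large $k$, hence for all $k\ge2$ by monotonicity.

**Step 3: upper bound.** Let $T\ge4$ and $\tau=T^{1/4}\le T/2$. Take inputs in $\mathcal U$ with $\int_{t-T}^t\|\Delta u\|\le CT^{-1/2}$. By (8) and (6), $|\Delta\eta|\le CT^{-1/2}$ on $[t-\tau,t]$.

Let $y_c$ solve the $y$-equation driven by $(\eta_a,u_a)$, with $y_c(t-\tau)=y_b(t-\tau)$. By (10), $|y_a(t)-y_c(t)|\le C/\sqrt{\log T}$. Moreover,

$$2\tfrac d{dt}|y_c-y_b|\le\lambda_a|y_c-y_b|+C(|\Delta\eta|+\|\Delta u\|).$$

By (9), this gives $|y_c(t)-y_b(t)|\le C\tau^{3/2}T^{-1/2}=CT^{-1/8}$. Hence $|\Delta y(t)|\le C/\sqrt{\log T}$. Proposition 2, with $T=k^{1/4}$, completes the proof. ∎

## V. Polynomial δISS systems have no common rate

### A. A family with a frequency parameter

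We now make the amplifier strong enough to destroy δISS, and add a damping term that the input can try to cancel. Whether it can do so depends on the arithmetic of a frequency $\omega\in[1/2,1]$.

Let $S=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and $J=\operatorname{diag}(S,\omega S)$. The system $\Sigma_\omega$ has state $(\xi,\eta,y)\in\mathbb R^4\times\mathbb R\times\mathbb R$, input $u=(\zeta,\kappa,w,v)\in\mathbb R^4\times\mathbb R^3$, and output $y$:

$$\begin{aligned}\dot\xi&=J\xi-(1+\|\xi\|^6)\xi+2\zeta,\\ \dot\eta&=-\eta^7-Q\eta+w^2,\\ \dot y&=\mu y-y^9+v^2 .\end{aligned} \tag{11}$$

Here, with $d(\xi)=(\xi_1^2+\xi_3^2)^{1/2}$,

$$\begin{aligned}Q&=\|\zeta-\xi\|^2+(1-\|\zeta\|^2)^2,&P&=Q+\big(\eta-\kappa\,d(\xi)^2\big)^2,\\ \lambda&=2w\eta^2-\eta^5-\eta^6,&\mu&=\lambda-Q-P .\end{aligned}$$

The vector field is polynomial of degree 9, and

$$\dot\eta=(\lambda-Q)\eta+(w-\eta^3)^2 . \tag{12}$$

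To keep $P=0$, the input must let $\xi$ rotate freely while $d(\xi)^2\ge\eta/M$. For small $\eta$, a periodic orbit can do this forever. An irrational rotation must approach the set $\{d=0\}$.

**Proposition 4 (Properties valid for every $\omega$).** Fix $M\ge1$. System $\Sigma_\omega$ satisfies conditions (a) and (b) of Proposition 3, with $p=(\xi,\eta)$. For each constant input in $U_M$, it has an equilibrium $x^*$ such that all solutions satisfy

$$\|x(t)-x^*\|\le Ce^{-ct}\|x(0)-x^*\|. \tag{13}$$

The constants depend only on $M$.

*Proof.* The matrix $J$ is skew-symmetric, $Q\ge0$, and $\mu\le\lambda\le C$. Hence solutions are forward complete, and (6) gives, for every initial state,

$$\|\xi(t)\|+|\eta(t)|\le C(1+t^{-1/6}),\qquad|y(t)|\le C(1+t^{-1/8}). \tag{14}$$

By (5), any two solutions satisfy

$$\begin{aligned}\tfrac d{dt}\|\Delta\xi\|&\le-\|\Delta\xi\|+2\|\Delta u\|,\\ \tfrac d{dt}|\Delta\eta|&\le-Q_a|\Delta\eta|-2^{-6}|\Delta\eta|^7+|\eta_b||\Delta Q|+2M\|\Delta u\|,\\ \tfrac d{dt}|\Delta y|&\le\mu_a|\Delta y|-2^{-8}|\Delta y|^9+|y_b||\Delta\mu|+2M\|\Delta u\|.\end{aligned} \tag{15}$$

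The first partial derivatives of $Q$ and $\mu$ have degree at most 1 and 5, respectively, in $(\xi,\eta)$. Thus (14) gives

$$\begin{aligned}|\eta_b||\Delta Q|&\le C(1+t^{-1/3})(\|\Delta\xi\|+\|\Delta u\|),\\ |y_b||\Delta\mu|&\le C(1+t^{-23/24})(\|\Delta\xi\|+|\Delta\eta|+\|\Delta u\|).\end{aligned}$$

Both singularities are integrable, so integrating (15) line by line proves (a). For a common input, $\|\Delta\xi(t)\|\le Ce^{-t}$ when $t\ge1$. Applying (6) to the second line of (15) on $[t/2,t]$ proves (b).

For a constant input, the $\xi$-dynamics are contracting and have an equilibrium $\xi^*$. The intermediate value theorem then provides equilibrium values $\eta^*\ge0$ and $y^*$.

If $Q^*=0$, then $\zeta=\xi^*$ and $\|\xi^*\|=1$. The equilibrium equation becomes $J\xi^*=0$, which is impossible. The triples $(\omega,\zeta,\xi^*)$ form a compact set, so $Q^*\ge c$. Also $\lambda^*-Q^*\le0$: this follows from (12) if $\eta^*>0$, and from $\lambda^*=0$ otherwise. Hence $\mu^*\le-P^*\le-c$.

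Take the equilibrium as solution $a$ in (15). For $t\ge1$, we obtain a triangular system of linear inequalities with diagonal coefficients at most $-c$ and bounded off-diagonal coefficients. Together with (a) on $[0,1]$, this proves (13). ∎

### B. Badly approximable frequencies give δISS

A number $\omega$ is *badly approximable* if there is $c_\omega>0$ such that $|q\omega-p|\ge c_\omega/q$ for all integers $p$ and $q\ge1$. These numbers include the quadratic irrationals, so they are dense.

**Proposition 5 ($\omega$ badly approximable ⇒ δISS).** If $\omega$ is badly approximable, then $D(t)\to0$ for every $M\ge1$, and $\Sigma_\omega$ is globally δISS.

*Proof.* Fix $M$ and set $R=4M$. The set $\mathcal P=\{\|\xi\|\le R,\ 0\le\eta\le R\}$ is forward invariant. We will find $K$ such that every trajectory in $\mathcal P$ satisfies

$$\int_s^t\mu\le K\qquad\text{for all }s\le t. \tag{16}$$

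This suffices. For two distinct solutions sharing their input and $(\xi,\eta)$, (15) gives

$$\tfrac d{dt}|\Delta y|^{-8}\ge-8\mu|\Delta y|^{-8}+2^{-5}.$$

Then $|\Delta y(t)|^{-8}\ge2^{-5}e^{-8K}t$, which is condition (c) of Proposition 3.

Set $\theta=1/(6R\sqrt M)$, and let $R'\ge R$ bound $\|\dot\xi\|$ on $\mathcal P$.

**Step 1: free rotations approach $\{d=0\}$.** We claim that there is $L\ge2$ with the following property. For every unit vector $n$ and every $\nu\in(0,1]$, some $t\in[0,L/(2\nu)]$ satisfies $d(e^{Jt}n)\le\theta\nu$.

The first coordinate of $e^{Jt}n$ vanishes at the times $t_0+j\pi$, for some $t_0\in[0,\pi)$. At these times, the third coordinate is $r_0\cos(\phi+j\pi\omega)$, with $0\le r_0\le1$.

Given an integer $N\ge1$, Dirichlet's theorem gives coprime $p,q$ with $1\le q\le N$ and $|q\omega-p|\le1/N$. Necessarily $q\ge c_\omega N$. For $0\le j<q$, the number $j\omega$ is within $1/N$ of $jp/q$, and the latter runs through all multiples of $1/q$ modulo 1. So for some $j<N$,

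$$|\cos(\phi+j\pi\omega)|\le\pi(1+1/c_\omega)/N .$$

The choice $N=\lceil\pi(1+1/c_\omega)/(\theta\nu)\rceil$ proves the claim.

**Step 2: the input cannot cancel $P$.** We show that there is $c_1>0$ such that, for $\nu\in(0,1]$,

$$\eta\ge\nu^2/2\ \text{ on }I=[\tau,\tau+L/\nu]\quad\Longrightarrow\quad\int_IP\ge c_1\nu^5 . \tag{17}$$

Suppose first that $d(\xi(t_1))\le2\theta R\nu$ at some time $t_1$ in the first half of $I$. Then $d(\xi)\le3\theta R\nu$ on $[t_1,t_1+\theta R\nu/R']\subset I$. On this interval $|\kappa|d(\xi)^2\le\nu^2/4$, so $P\ge\nu^4/16$. This gives (17).

Otherwise, $\|\xi\|\ge d(\xi)>2\theta R\nu$ throughout the first half of $I$. There, define

$$n(t)=e^{-J(t-\tau)}\xi(t)/\|\xi(t)\|.$$

The component of $\dot\xi-J\xi$ orthogonal to $\xi$ has norm at most $2\|\zeta-\xi\|$. Hence $\|\dot n\|\le\sqrt Q/(\theta\nu)$. Step 1, applied to $n(\tau)$, gives a time $t_1$ in the first half of $I$ with

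$$2\theta R\nu<d(\xi(t_1))\le R\big(\theta\nu+\|n(t_1)-n(\tau)\|\big).$$

Thus $\int_I\sqrt Q\ge\theta^2\nu^2$. Cauchy–Schwarz yields $\int_IP\ge\int_IQ\ge\theta^4\nu^5/L$, which again gives (17).

**Step 3: amplification is bounded while $\eta$ is small.** Choose $\eta_1\in(0,1/2]$ so that, whenever $0<\nu^2\le\eta_1$,

$$48L\nu^7\le\min(\nu^2,\ c_1\nu^5,\ 1/4),\qquad64L\nu^{11}\le1/4 .$$

Suppose $0<\eta\le\eta_1$ on $[s,t]$. Split this interval into consecutive stages. A stage starting at time $\tau$, with $\eta(\tau)=\nu^2$, ends as soon as $\eta$ reaches $2\nu^2$, or a time $L/\nu$ has elapsed, or $t$ is reached. There are finitely many stages, because $\eta$ has a positive minimum and $\dot\eta\le M^2$.

On each stage, $3\int\eta^4\le48L\nu^7$. On each stage except possibly the last, one of three cases occurs:

- The value of $\eta$ doubles. Then $\int w^2\ge\nu^2$.
- The stage has length $L/\nu$ and $\int Q\ge1/4$. Then $\int P\ge1/4$.
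- The stage has length $L/\nu$ and $\int Q<1/4$. Since $\dot\eta\ge-(\eta^6+Q)\eta$ and $\int\eta^6\le64L\nu^{11}$, we have $\eta\ge e^{-1/2}\nu^2\ge\nu^2/2$. Then (17) gives $\int P\ge c_1\nu^5$.

Summing over the stages gives

$$3\int_s^t\eta^4\le\frac14+\int_s^t(w^2+P).$$

Now $\lambda\le w^2+\eta^4$, and $2w^2=2\dot\eta+2\eta^7+2Q\eta\le2\dot\eta+2\eta^4+Q$. Therefore

$$\int_s^t\mu\le\frac14+\int_s^t(2w^2-2\eta^4-Q)\le\frac14+2\eta_1\le2 .$$

By continuity, this bound also holds if $\eta$ vanishes at the left endpoint.

**Step 4: arbitrary intervals.** Once positive, $\eta$ stays positive. Any interval $[s,t]$ therefore splits into three consecutive parts, some possibly empty. On the first, $\eta=0$ and $\mu\le0$. The second lasts until the first time that $\eta\ge\eta_1$, and is covered by Step 3. On the third, (12) gives $\mu\le\dot\eta/\eta$, whose integral is at most $\log(R/\eta_1)$. This proves (16) with $K=2+\log(R/\eta_1)$. ∎

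### C. Rational frequencies give unlimited sensitivity

**Proposition 6 ($\omega_0$ rational ⇒ sensitivity nearby).** For every rational $\omega_0\in[1/2,1]$, there is $\varepsilon(\omega_0)>0$ with the following property. For each $\rho>0$, the system $\Sigma_\omega$ is $(\varepsilon(\omega_0),\rho)$-sensitive for all $\omega$ sufficiently close to $\omega_0$.

*Proof.* For every $\omega$ and every input in $\mathcal U$, we have $0\le\eta\le1$, $\mu\le2$ and $0\le y\le2$. Also, $v=0$ implies $y\equiv0$.

First take $\omega=\omega_0$, and set

$$\xi^\circ(t)=2^{-1/2}\big(\cos t,\ \sin t,\ \cos(\omega_0t+\phi),\ \sin(\omega_0t+\phi)\big).$$

At the zeros of $\cos t$, the number $\omega_0t$ takes finitely many values modulo $\pi$. We can therefore choose $\phi$ so that $d(\xi^\circ)$ never vanishes. Being periodic, it has a positive minimum.

Let $\chi$ be smooth and nondecreasing, equal to 0 for $t\le0$ and to 1 for $t\ge T_0$. The input

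$$\zeta=\tfrac12(\dot\chi+\chi+\chi^7)\,\xi^\circ$$

produces exactly $\xi=\chi\xi^\circ$. If $\dot\chi$ and $\ddot\chi$ are small enough, the components of $\zeta$ are bounded by 1 and 1-Lipschitz. For $t\ge T_0$, we have $Q=0$.

Write $s=t-T_0$. Given $0<\alpha\le\eta_0\le1/2$, set $\kappa=\eta/d(\xi^\circ)^2$ and

$$w=0\ \ (s\le0),\qquad w=\alpha\min(s,2-s)\ \ (0\le s\le2),\qquad w=\min(s-2,\eta^3)\ \ (s\ge2).$$

Use these signals until the first time $t^*$ at which $\eta=\eta_0$, and hold the input constant afterwards. None of them depends on $v$. Up to $t^*$, we have $|\dot\eta|\le\eta_0^2$ and $|\kappa|+|\dot\kappa|\le C\eta_0$. Fix $\eta_0$, depending only on $\omega_0$, so small that the input belongs to $\mathcal U$.

On $[T_0+3,t^*]$, we have $P=Q=0$ and $w=\eta^3$. Thus

$$\dot\eta=\mu\eta,\qquad\mu=\eta^5(1-\eta)>0 .$$

In particular $t^*$ is finite. As $\alpha\to0$, we have $\eta(T_0+4)\to0$ and $t^*\to\infty$. Given $\rho$, choose $\alpha$ so that

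$$\eta(T_0+4)\le e^{-256}\rho,\qquad t^*\ge T_0+4+1/\rho .$$

Let $v$ be a pulse on $[T_0+3,T_0+4]$ with $\int v^2\ge\rho$. Since $\dot y\ge-256y+v^2$ there, $y(T_0+4)\ge\eta(T_0+4)$. Afterwards $\frac d{dt}(\eta/y)^8=8\eta^8$, so

$$\Big(\frac{\eta_0}{y(t^*)}\Big)^8\le1+8\int_0^{1/2}\frac{\eta^2}{1-\eta}\,d\eta\le2 .$$

Hence $y(t^*)\ge2^{-1/8}\eta_0$.

Now apply the same input signals to $\Sigma_\omega$. By Grönwall's inequality on the fixed interval $[0,t^*]$, the output changes by at most $C|\omega-\omega_0|$, uniformly over pulses. The proposition follows with $\varepsilon(\omega_0)=\eta_0/2$. ∎

*Remark 2.* Pulses of arbitrarily small height have a fixed effect on $\Sigma_{\omega_0}$, so this system is not δISS. The δISS parameters of (11) and their complement are therefore both dense in $[1/2,1]$.

### D. Arbitrarily slow approximation

Let $\Sigma_{\omega_1,\omega_2}$ be the parallel connection of $\Sigma_{\omega_1}$ and $\Sigma_{\omega_2}$, with a common input and summed outputs. It is a polynomial system of degree 9, with 12 states and 7 inputs.

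**Theorem 2 (Polynomial δISS ⇏ any rate).** Let $(\delta_k)$ be a positive sequence tending to zero, and let $\gamma_0\in\mathcal K_\infty$. There are $\omega_1,\omega_2\in[1/2,1]$ such that $\Sigma_{\omega_1,\omega_2}$ has the following properties.

1. It is globally δISS.
2. Every constant input in $U_M$ yields an equilibrium satisfying (13), with constants depending only on $M$.
3. For all sufficiently large $k$, $e_k\ge E_k\ge\delta_k$.
4. Every FM gain, whatever its memory kernel, satisfies $\gamma(r)\ge\gamma_0(r)$ for all sufficiently small $r$.

*Proof.* Item 2 holds for all parameters, by Proposition 4. Choose a nonincreasing sequence $\varepsilon_k\to0$ with

$$\varepsilon_k\ge\max\big(3\delta_k,\ \gamma_0(1/k)\big),$$

and set $\rho_k=10^{-4}\varepsilon_k^2k^{-4}$.

**Step 1: open dense conditions ensuring δISS.** Write $D_{\omega,M}$ for the function $D$ of $\Sigma_\omega$ with input bound $M$. For $j\ge1$, let $O_j$ be the interior of

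$$\{\omega\in(1/2,1):\ D_{\omega,j}(T)<1/j\text{ for some }T\}.$$

Let $\omega_0\in(1/2,1)$ be badly approximable. Proposition 5 gives $T$ with $D_{\omega_0,j}(T)<1/(2j)$. By (14), all states at time 1 lie in a bounded set independent of $\omega$. Grönwall's inequality on $[1,T+1]$ then gives

$$D_{\omega,j}(T+1)\le D_{\omega_0,j}(T)+C|\omega-\omega_0|.$$

Thus $\omega_0\in O_j$, and $O_j$ is dense.

The function $D_{\omega,M}(t)$ is nondecreasing in $M$ and nonincreasing in $t$. If $\omega$ belongs to infinitely many $O_j$, it therefore tends to zero for every $M$. By Propositions 3 and 4, $\Sigma_\omega$ is then globally δISS.

**Step 2: interlacing the frequencies.** We construct nondegenerate compact intervals $I_j$, rationals $r_j$ in their interiors, and strictly increasing integers $k_j$ with $\varepsilon_{k_j}\le\varepsilon(r_j)$.

Start with $I_1=I_2=[1/2,1]$, $r_1=r_2=3/4$, and suitable $k_1<k_2$. Suppose that the objects with indices $j$ and $j+1$ are defined. By Proposition 6, all parameters near $r_j$ give $(\varepsilon(r_j),\rho_{k_{j+1}})$-sensitive systems. Since $O_j$ is open and dense, we can choose

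$$I_{j+2}\subset I_j\cap O_j$$

consisting entirely of such parameters. Then choose $r_{j+2}$ and $k_{j+2}$.

Take $\omega_1$ in the intersection of the odd-indexed intervals, and $\omega_2$ in that of the even-indexed intervals. Each belongs to infinitely many $O_j$. Both subsystems are globally δISS, which proves item 1.

**Step 3: lower bounds.** Let $k\ge k_1$, and choose $j$ with $k_j\le k<k_{j+1}$. One of the two frequencies lies in $I_{j+2}$. Since $\varepsilon_k\le\varepsilon(r_j)$ and $\rho_k\ge\rho_{k_{j+1}}$, its subsystem is $(\varepsilon_k,\rho_k)$-sensitive.

Both subsystem outputs lie in $[0,2]$ and vanish when $v=0$. Their sum is therefore bounded by 4 and is also $(\varepsilon_k,\rho_k)$-sensitive. Once $\varepsilon_k\le1$, Proposition 1 gives $E_k\ge\varepsilon_k/3\ge\delta_k$, which is item 3.

For the same $k$, we have $\sqrt{3\rho_k}\le1/(k+1)$. Hence, for $r\in[1/(k+1),1/k]$,

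$$\gamma(r)\ge\gamma(\sqrt{3\rho_k})\ge\varepsilon_k\ge\gamma_0(r).$$

This proves item 4. ∎

*Remark 3.* Applying Theorem 2 to $\sqrt{\delta_k}$ and $\sqrt{\gamma_0}$ shows that system-dependent multiplicative constants do not restore a bound.

*Remark 4.* Theorem 2 could not hold with rational coefficients only. There are countably many such δISS systems, and countably many null sequences are eventually dominated by a single one. Theorem 1 shows that rational coefficients already allow exponential cost.

## VI. A power rate under an analytic Lyapunov condition

The argument of [1] passes through an incremental Lyapunov function. The expected power law holds when this function is analytic.

**Theorem 3 (Analytic Lyapunov function ⇒ power rate).** Suppose that $f$ is analytic and that all trajectories with inputs in $\mathcal U$ remain in a closed ball $\mathcal X$. Let $V$ be analytic near $\mathcal X\times\mathcal X$ and vanish on the diagonal. Suppose that, for all distinct $x_a,x_b\in\mathcal X$ and all $u\in U_1$,

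$$V(x_a,x_b)>0,\qquad F:=\frac{\partial V}{\partial x_a}f(x_a,u)+\frac{\partial V}{\partial x_b}f(x_b,u)<0 .$$

Then $e_k\le Ck^{-c}$ for some $c,C>0$ and all $k\ge1$.

*Proof.* We use Łojasiewicz's inequality [18, Theorem 6.4]. If $G,H$ are analytic near a compact semialgebraic set, and every zero of $G$ in that set is a zero of $H$, then $|G|\ge c|H|^N$ there, for some $c>0$ and $N\ge2$.

Applying it twice, and increasing $N$ if necessary, gives

$$V\ge c\|x_a-x_b\|^{2N},\qquad F\le-cV^N$$

on $\mathcal X^2\times U_1$. Along two solutions with inputs in $\mathcal U$, we therefore have $\dot V\le-cV^N+C\|\Delta u\|$. Since $g$ is Lipschitz on $\mathcal X$, (6) yields

$$\Omega(T,r)\le C\big(T^{-1/(N-1)}+r\big)^{1/(2N)}.$$

Proposition 2 concludes the proof. ∎

**Corollary 1.** The globally δISS cubic system (7) has no analytic δISS Lyapunov function in the sense of [1, Theorem 2] for inputs in $U_1$.

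*Proof.* With equal inputs, such a function would satisfy the hypotheses of Theorem 3. The resulting power rate would contradict Theorem 1. ∎

## VII. Conclusion & perspectives

Global δISS guarantees Wiener approximation on equibounded Lipschitz inputs, but it guarantees no rate. This remains true for polynomial systems of fixed dimension and degree that are uniformly exponentially stable under constant inputs. A rate requires further information on the incremental behavior under time-varying inputs, such as an analytic Lyapunov function.

We have not tried to minimize the size of the system in Theorem 2. It remains open whether arbitrarily slow approximation from rest can occur for planar polynomial systems. Both constructions also use inputs that enter nonlinearly, and the corresponding questions for input-affine systems are not settled here.
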